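\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\arsinh}{\operatorname{arsinh}}
\newcommand{\Frob}{\mathrm F}
\newcommand{\Semi}{\mathrm{Semi}}
\newcommand{\bS}{\mathbf S}
\newcommand{\hS}{\widehat\Sigma}

\begin{document}

\title{Finite-Sample Inference for Directions in Canonical Correlation Analysis\\ without an Eigengap}
\author{Claude}
\date{Autonomous unpublished manuscript}
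\maketitle

\begin{abstract}
Canonical correlation analysis (CCA) is interpreted through the coefficients of its directions, but the available tests for these coefficients are asymptotic and presuppose separated canonical correlations. We consider $n$ Gaussian pairs of total dimension $d\le n-2$, possibly accompanied by unpaired observations. We construct a test of any linear hypothesis about a prescribed canonical direction, other than the last, whose level is guaranteed at every sample size and for every covariance matrix. The main difficulty is that a sample direction need not correspond to the population direction with the same index. We prove that an observed gap of order $n^{-1/2}$ rules this out, even when $d$ is proportional to $n$, and we combine this fact with a waist inequality for odd maps. When $d=o(n)$ and there is an eigengap, the test is asymptotically as powerful as the semi-paired Wald test of Tran and Li, whose size can exceed $50\%$ without the gap. In proportional dimension it detects coefficients at the parametric rate whenever the sample correlation is isolated. We also give a finite-sample confidence interval for a normalized coefficient. When a gap is observed, its length is of order $n^{-1/2}$ in proportional dimension, with no rank or sparsity condition.
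\end{abstract}

\section{Introduction}

Canonical correlation analysis (CCA) summarizes the dependence between two views by a sequence of pairs of linear combinations \citep{Hotelling}. Scientific conclusions are usually drawn from the coefficients of these combinations, so one wants to know which coefficients differ from zero. In Gaussian regression the $t$- and $F$-tests answer the corresponding question for every sample size exceeding the dimension and for every parameter value. To our knowledge, CCA has no counterpart of these tests. This matters in applications, where the dimension is often a substantial fraction of the sample size and the estimated coefficients are unstable \citep{Helmer}.

\citet{TranLi} recently showed that a Wald test for a coefficient of the leading direction is asymptotically valid when the dimension is $o(n)$, and that unpaired observations can improve it. They assume that the two largest population correlations are separated by a constant. The user does not know whether this holds. Without it, the test at nominal level $5\%$ can reject a true hypothesis more than half of the time, even with two variables in each view (Proposition~\ref{prop:limits}).

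Formally, let $X\in\R^p$ and $Y\in\R^q$ be jointly Gaussian, and let $u_\ell^*$ be the $\ell$-th canonical direction of $X$. From $n$ pairs, $N_X$ further observations of $X$ and $N_Y$ further observations of $Y$, we wish to test $C^\top u_\ell^*=0$ for a given $p\times k$ matrix $C$. There are two obstacles. First, the law of the estimator depends on all canonical correlations, and Taylor expansions fail when these are close or when $d=p+q$ is comparable to $n$. Second, the hypothesis concerns the $\ell$-th population direction, whereas the $\ell$-th sample direction may reflect a different population direction, or only noise.

\paragraph{Contributions.}
First, we construct a test with level $\alpha$ for every $n\ge d+2$ and every positive-definite covariance matrix (Theorem~\ref{thm:size}). Its reference distribution is a studentized $\chi_k^2$ law. Second, we prove the spectral inequality on which this rests (Theorem~\ref{thm:match}). It links an isolated sample correlation to the population direction with the same index at resolution $n^{-1/2}$, where Weyl's inequality gives $(d/n)^{1/2}$. Third, we give closed-form rejection rules and show that they lose no asymptotic power in the setting of \citet{TranLi}, and that the parametric rate persists in proportional dimension (Theorem~\ref{thm:power}). Finally, we construct confidence intervals for normalized coefficients in growing dimension, a problem those authors left open. Their coverage holds in finite samples (Theorem~\ref{thm:ci}).

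\paragraph{Inference for CCA.}
Limit laws for canonical directions in fixed dimension are classical \citep{Anderson}. Later methods use the bootstrap \citep{Kessler} or sparsity \citep{Laha}. In proportional dimension, the limits of sample correlations and of angles between sample and population directions are known when the cross-covariance has finite rank \citep{Bao,Bykhovskaya,Pu}. Exact tests exist for a completely specified discriminant or principal direction \citep{Williams,Mallows}. Projecting such a test onto one coefficient uses about $p$ degrees of freedom where ours uses one.

\paragraph{CCA with partially paired data.}
We take the one-step estimator and its variance formula from \citet{TranLi}. We also take from them the observation that, under the null, a reflection preserves the law of the data and reverses the sign of the estimated coefficient. They use it to center a Taylor remainder. We apply it to the whole statistic, through the waist inequality of \citet{Gromov} in the form for odd maps proved by \citet{Akopyan}.

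\paragraph{Weak identification.}
\citet{Paindaveine} test a fully specified principal direction as the eigengap vanishes in fixed dimension. \citet{Guggenberger} prove a chi-square bound for a subvector test with weak instruments, and \citet{Andrews} bound minimum-distance statistics using the curvature of the null. Here the curvature is unbounded near ties, and we use symmetry in its place. Our spectral inequality uses the singular value diffusion of \citet{Bru}. Dyson Brownian motion was used to bound eigenvalue gaps from below by \citet{Mangoubi}; we need upper bounds.

\section{Setup and background}

\subsection{Preliminaries}
We observe $n$ independent pairs with law $N(0,\Sigma)$, $\Sigma\succ0$. Independently, we observe $N_X$ draws from $N(0,\Sigma_X)$ and $N_Y$ draws from $N(0,\Sigma_Y)$. The three sample second-moment matrices form the triple $\widehat\bS=(\hS,\widehat U_X,\widehat U_Y)$. Put
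\[
d=p+q,\qquad m=\min(p,q),\qquad \nu=n-d-1,\qquad
\gamma_X=\frac{N_X}{n+N_X},\qquad \gamma_Y=\frac{N_Y}{n+N_Y}.
\]
The following assumption is in force throughout. It does not involve $\Sigma$.

\begin{assumption}[Sample sizes]\label{ass}
We have $n\ge d+2$ and $1\le\ell<m$. Either $N_X=0$ or $N_X\ge p$, and either $N_Y=0$ or $N_Y\ge q$.
\end{assumption}

A smaller unpaired sample can be discarded. Terms that refer to an absent sample are omitted, and $N_*$ is the smallest nonzero number among $n,N_X,N_Y$. Unknown means can be handled by centering each sample, which lowers its size by one. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

For a positive-definite $d\times d$ matrix $S$ with blocks $S_X,S_{XY},S_{YX},S_Y$, let
\[
M=S_X^{-1}S_{XY}S_Y^{-1}S_{YX}.
\]
Its eigenvalues are $\lambda_1^2(S)\ge\dots\ge\lambda_p^2(S)$, with $\lambda_i=0$ for $i>m$. Its $S_X$-orthonormal eigenvectors $u_i(S)$ are the canonical directions, and $v_i(S)$ are their partners in the second view. Write $u_i^*=u_i(\Sigma)$ and $\widehat u_i=u_i(\hS)$. With the Fisher transforms $z_i=\operatorname{artanh}\lambda_i$, define the gaps
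\[
\Gamma(S)=\min_{i\ne\ell}|z_i(S)-z_\ell(S)|,\qquad
\delta(S)=\min_{i\ne\ell}|\lambda_i(S)-\lambda_\ell(S)|\le\Gamma(S).
\]
For $C\in\R^{p\times k}$ of rank $k<p$, the hypothesis is
\[
H_C:\quad C^\top u_\ell^*=0 .
\]
If $\lambda_\ell(\Sigma)$ is repeated, $H_C$ means that this holds for some choice of the canonical basis, and we fix such a choice. Hypotheses about the second view are treated by exchanging the views.

\subsection{One-step estimation with semi-paired data}
Let $\bS=(S,U_X,U_Y)$ be a positive-definite triple with $\Gamma(S)>0$. Put $a=\lambda_\ell^2(S)$, $\eta=\gamma_X\gamma_Y$, $D_X=\gamma_X(U_X-S_X)$ and $D_Y=\gamma_Y(U_Y-S_Y)$. The spectral projector and reduced resolvent of $M$ at $a$ are
\[
P=u_\ell u_\ell^\top S_X,\qquad R=\sum_{i\ne\ell}\frac{u_iu_i^\top S_X}{a-\lambda_i^2}.
\]
Define
\begin{equation}\label{eq:semi}
\begin{aligned}
G_X&=-\frac{1-\gamma_Ya^2}{2(1-\eta a^2)}P+(1-a)(1-\gamma_Ya)MR(I-\eta aM)^{-1},\\
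G_Y&=-\frac{1-\gamma_X}{2(1-\eta a^2)}P+(1-a)(I-\gamma_XM)R(I-\eta aM)^{-1},\\
u^\Semi(\bS)&=\bigl\{I+G_XS_X^{-1}D_X+G_YS_X^{-1}S_{XY}S_Y^{-1}D_YS_Y^{-1}S_{YX}\bigr\}u_\ell(S).
\end{aligned}
\end{equation}
For $\ell=1$, $\widehat u^\Semi=u^\Semi(\widehat\bS)$ is the estimator of \citet[Appendix~A.3]{TranLi}. Without unpaired data it equals $\widehat u_\ell$. Their variance function is
\[
\tau^2(a,x)=\frac{(1-a)(a+x-2ax)}{(a-x)^2}
-\frac{(1-a)^2x\{\gamma_Xx(1-\gamma_Ya)+\gamma_Ya(1-\gamma_Xx)\}}{(a-x)^2(1-\eta ax)} .
\]
The corresponding Wald statistic is
\begin{equation}\label{eq:wald}
W_C=\sup_{0\ne c\in\operatorname{col}(C)}\frac{n(c^\top\widehat u^\Semi)^2}{\widehat\sigma_c^2},
\qquad
\widehat\sigma_c^2=\sum_{i\ne\ell}(c^\top\widehat u_i)^2\,\tau^2(\widehat\lambda_\ell^2,\widehat\lambda_i^2).
\end{equation}
Their Theorem~3.1 treats $\ell=1$ and a coordinate vector $C$. It states that $W_C\rightsquigarrow\chi_1^2$ under $H_C$ if $d=o(n)$, the spectrum of $\Sigma$ stays in a compact subset of $(0,\infty)$, and $\lambda_1^2-\lambda_2^2$ is bounded away from zero.

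\section{Methods}

\subsection{Test statistic and critical values}
Our statistic measures how far the sample covariances must move before the estimate satisfies the hypothesis or ceases to be defined. If $S^{-1}S'$ has eigenvalues $e^{h_i}$, the Fisher--Rao distance between $S$ and $S'$ is $\rho(S,S')=(\frac12\sum_ih_i^2)^{1/2}$. For triples, put
\[
\dist(\bS,\bS')^2=n\,\rho(S,S')^2+N_X\,\rho(U_X,U_X')^2+N_Y\,\rho(U_Y,U_Y')^2,
\]
and define
\begin{equation}\label{eq:T}
T_C=\inf\bigl\{\dist(\widehat\bS,\bS):\ \Gamma(S)=0\ \text{ or }\ C^\top u^\Semi(\bS)=0\bigr\}.
\end{equation}

The critical value comes from a pivotal law. Let $V\sim\mathrm{Wishart}_2(n-d+2,I_2)$, $V_X\sim\chi^2_{N_X-p+1}$, $V_Y\sim\chi^2_{N_Y-q+1}$ and $\chi_k^2$ be independent, and set
\[
\Omega=\min\{\lambda_{\min}(V)/n,\ V_X/N_X,\ V_Y/N_Y\}.
\]
We also need a threshold for the observed gap. Let $\omega_j^2$ be the mean of $s_{\min}^{-2}$ for an $n\times j$ standard Gaussian matrix, where $s_{\min}$ is the smallest singular value. For $\beta\in(0,1)$, define
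\begin{equation}\label{eq:kappa}
\kappa=\bigl(4+2\sqrt{4\ell+5}\;\omega_{\ell+1}\bigr)\omega_d,\qquad
r_\beta=2\operatorname{arcosh}(\beta^{-1/\nu}).
\end{equation}
Appendix~\ref{app:tools} shows that $\kappa\le55\sqrt n/\nu$. Also $r_\beta\sim\{8\log(1/\beta)/\nu\}^{1/2}$ when $\log(1/\beta)=o(\nu)$. For fixed $\beta$, both are therefore $O(n^{-1/2})$ as long as $d/n$ stays away from one.

\begin{algorithm}[ht]
\caption{Finite-sample test of $H_C$}\label{alg}
\begin{algorithmic}[1]
\Require The triple $\widehat\bS$, the index $\ell$, the matrix $C$, a level $\alpha$, and $\beta\in(0,\alpha/2)$.
\State Find $t>0$ with $\Pr(\chi_k^2>t^2\Omega)=\alpha-2\beta$.
\State If $\Gamma(\hS)\le\kappa+r_\beta+2t/\sqrt n$, do not reject.
\State Otherwise reject if $T_C>t$. Proposition~\ref{prop:closed} gives closed-form sufficient conditions.
\end{algorithmic}
\end{algorithm}

\subsection{Finite-sample analysis}

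\begin{theorem}[Finite-sample level]\label{thm:size}
Let $\Sigma$ be any positive-definite matrix satisfying $H_C$. For all $t>0$ and $\beta\in(0,1)$,
\[
\Pr\Bigl\{T_C>t,\ \ \Gamma(\hS)>\kappa+r_\beta+\frac{2t}{\sqrt n}\Bigr\}
\le\Pr(\chi_k^2>t^2\Omega)+2\beta .
\]
In particular, Algorithm~\ref{alg} has level $\alpha$.
\end{theorem}

The population correlations may be tied, zero or arbitrarily close to one. With paired data only and $n-d$ large, the reference law of $T_C^2$ is close to that of $n\chi_k^2/(n-d)$, a degrees-of-freedom correction like the one in regression. Inverting the tests with $C=e_j-\vartheta e_{j'}$ gives a finite-sample confidence set for the ratio $u^*_{\ell j}/u^*_{\ell j'}$. Taking $k=p-1$ gives one for the line spanned by $u_\ell^*$.

The proof writes the data as a Lipschitz function of a Gaussian vector and the estimated coefficients as an odd function of it. This requires a sign for $\widehat u_\ell$, which we take from its inner product with $u_\ell^*$. The sign jumps where that inner product vanishes, so we must show that the data are far from such points whenever a gap is observed.

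For this purpose, remove the $\ell$-th population variate from the first view. Let $\mu_1(S)\ge\dots\ge\mu_{p-1}(S)$ be the Fisher-transformed canonical correlations, computed under $S$, between $(u_i^{*\top}X)_{i\ne\ell}$ and $Y$, padded with zeros. They interlace: $z_{i+1}\le\mu_i\le z_i$. Define
\begin{equation}\label{eq:Xi}
\Xi(S)=\max\{\mu_\ell(S)-z_{\ell+1}(S),\ z_{\ell-1}(S)-\mu_{\ell-1}(S)\},
\end{equation}
omitting the second term when $\ell=1$. In the population, $\Xi(\Sigma)=0$.

\begin{theorem}[Matching of sample and population directions]\label{thm:match}
For every $\Sigma\succ0$ and $\beta\in(0,1)$,
\[
\Pr\{\Xi(\hS)>\kappa+r_\beta\}\le2\beta .
\]
\end{theorem}

Thus, if the $\ell$-th sample correlation is isolated by more than $\kappa+r_\beta$, removing the $\ell$-th population variate removes that correlation from the sample spectrum. This holds although the sample correlations can be biased by a constant when $d$ is proportional to $n$.

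\subsection{Closed-form rejection rules}
Replacing $T_C$ by a lower bound preserves the level, so the minimization in \eqref{eq:T} need not be carried out.

\begin{proposition}[Lower bounds for the statistic]\label{prop:closed}
\leavevmode
\begin{enumerate}
\item[(a)] If $N_X=N_Y=0$, then
\[
\frac1{T_C}\le\frac1{\sqrt{W_C}}+\frac{6\coth\Gamma(\hS)}{\sqrt n}.
\]
\item[(b)] Let $\ell=1$, and allow unpaired samples. Put $\widehat g=\min(\widehat\lambda_1^2-\widehat\lambda_2^2,\,1-\widehat\lambda_1^2)$ and
\[
\widehat e=\max_{Z\in\{X,Y\}}\|\hS_Z^{-1/2}\widehat U_Z\hS_Z^{-1/2}-I\|,\qquad
\bar r=(1+\widehat e)\,e^{t\sqrt{2/N_*}}\,\frac t{\sqrt n},
\]
with $\widehat e=0$ if both unpaired samples are absent. Then $T_C>t$ if $\bar r\le\widehat g/240$ and some $c\in\operatorname{col}(C)$ satisfies
\begin{equation}\label{eq:cert}
|c^\top\widehat u^\Semi|>\bar r\Bigl\{\widehat\sigma_c+3|c^\top\widehat u_1|
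+6\cdot10^4\,\frac{\bar r+\widehat e}{\widehat g^2}\,(c^\top\hS_X^{-1}c)^{1/2}\Bigr\}.
\end{equation}
\end{enumerate}
\end{proposition}

In (b) we use the vector $c$ that attains \eqref{eq:wald}. Given the sample covariances, either rule takes $O(d^3)$ operations. The constant in (b) is crude. Its role is to show that a rule computable in closed form can have both finite-sample validity and the asymptotic power established next.

\subsection{What does the guarantee cost?}

\begin{theorem}[Power]\label{thm:power}
Fix $\alpha$ and $k$, take $\beta=\alpha/n$, and let all other quantities vary with $n$. Both statements hold whether Algorithm~\ref{alg} uses $T_C$ or the indicated closed-form rule.
\begin{enumerate}
\item[(a)] Suppose that $\ell=1$, $d=o(N_*)$, and the population quantities $\lambda_1^2-\lambda_2^2$ and $1-\lambda_1^2$ are bounded away from zero. With the rule of Proposition~\ref{prop:closed}(b), for every $\epsilon>0$, under the null or any alternative,
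\[
\Pr\{W_C>\chi^2_{k,1-\alpha}+\epsilon,\ H_C\text{ is not rejected}\}\to0 .
\]
\item[(b)] Suppose that $N_X=N_Y=0$, $\limsup d/n<1$, and some $c\in\operatorname{col}(C)$ satisfies $n(c^\top u_\ell^*)^2/(c^\top\Sigma_X^{-1}c)\to\infty$. With the rule of Proposition~\ref{prop:closed}(a), for every fixed $\delta_0\in(0,1)$,
\[
\Pr\{\delta(\hS)\ge\delta_0,\ H_C\text{ is not rejected}\}\to0 .
\]
\end{enumerate}
\end{theorem}

By (a), the test retains the asymptotic power of the semi-paired Wald test, including its gain from unpaired data. If only $d=o(n)$ is known, one may discard an unpaired sample of size below $\sqrt{nd}$. Its fraction $\gamma$ tends to zero, so the limiting variance is unchanged.

Part (b) allows any rank. In the finite-rank model with fixed correlations, $p/n\to c_1$ and $q/n\to c_2$, \citet{Bao} show that a simple correlation with $\lambda_\ell^4>c_1c_2/\{(1-c_1)(1-c_2)\}$ produces an isolated sample correlation. The test therefore attains the parametric rate everywhere above this phase transition.

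The next result explains why the gap has to enter the procedure.

\begin{proposition}[Small gaps]\label{prop:limits}
\leavevmode
\begin{enumerate}
\item[(a)] For $k=1$, every level-$\alpha$ test of $H_C$ has power at most $\alpha+\sqrt{n/2}\;\Gamma(\Sigma)$ at $\Sigma$, whatever $N_X$ and $N_Y$ are.
\item[(b)] Let $p=q=2$, $\ell=1$, $C=e_1$ and $N_X=N_Y=0$. Then
\[
\liminf_{n\to\infty}\ \sup\ \Pr(W_C>\chi^2_{1,0.95})>0.52,
\]
where the supremum is over $\Sigma$ satisfying $H_C$ and $\lambda_1>\lambda_2$.
\end{enumerate}
\end{proposition}

\subsection{Confidence interval for a normalized coefficient}
We now consider $|c^\top u_\ell^*|$ under the normalization $u_\ell^{*\top}\Sigma_Xu_\ell^*=1$. In growing dimension, $c^\top\widehat u_\ell$ estimates an unknown multiple of this quantity. We estimate the multiple from the inner product of two independent estimates, a device introduced for principal components by \citet{Koltchinskii}. Their analysis requires the covariance error to be smaller than the eigengap in operator norm. Theorem~\ref{thm:match} lets us dispense with that requirement.

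Fix $\delta_0\in(0,1)$. Take three disjoint paired subsamples of size $n_0=\lfloor n/3\rfloor\ge d+2$, with covariances $S^{(1)},S^{(2)},S^{(3)}$. Let $\beta=\alpha/17$, and compute $\kappa$ and $r_\beta$ with $n_0$ in place of $n$. With $u^{(i)}=u_\ell(S^{(i)})$, put
\begin{gather*}
s=1-\sqrt{p/n_0}-\sqrt{2\log(1/\beta)/n_0},\qquad \varepsilon=\frac{4r_\beta}{s\delta_0},\\
\widehat A=|u^{(1)\top}S_X^{(3)}u^{(2)}|,\qquad \widehat c=\{c^\top(S_X^{(3)})^{-1}c\}^{1/2}.
\end{gather*}
Let $\mathcal E$ be the event that $\delta(S^{(1)})\ge\delta_0$ and $\delta(S^{(2)})\ge\delta_0$. If $\mathcal E$ occurs, $s>0$ and $\delta_0\ge2(\kappa+r_\beta)$, set
\begin{equation}\label{eq:ci}
\mathcal I=\left[\frac{(|c^\top u^{(1)}|-2\varepsilon\widehat c)_+}{(\widehat A+4\varepsilon/s)^{1/2}},\
\frac{|c^\top u^{(1)}|+2\varepsilon\widehat c}{(\widehat A-4\varepsilon/s)_+^{1/2}}\right].
\end{equation}
Otherwise set $\mathcal I=[0,\infty)$.

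\begin{theorem}[Normalized coefficients]\label{thm:ci}
For every $\Sigma\succ0$ and $c\ne0$, we have $\Pr(|c^\top u_\ell^*|\in\mathcal I)\ge1-\alpha$. If $\alpha$ and $\delta_0$ are fixed and $\limsup d/n<1/3$, then on $\mathcal E$ the length of $\mathcal I$ is $O_p\{(c^\top\Sigma_X^{-1}c/n)^{1/2}\}$.
\end{theorem}

\section{Discussion}
We have shown that linear hypotheses about a canonical direction can be tested in finite samples with no condition on the covariance matrix. The assumption of a population eigengap is replaced by a check on the observed gap, and the guarantee costs no asymptotic power in the setting of \citet{TranLi}.

The results have limits. The proofs use Gaussianity throughout and exclude the last direction $\ell=m$. The test may be conservative at moderate sample sizes and in proportional dimension, and we have not studied it numerically. The explicit constants, especially in \eqref{eq:cert} and \eqref{eq:ci}, would need sharpening for routine use. The interval \eqref{eq:ci} has the parametric rate, but it splits the sample and ignores unpaired data. An interval that is both valid in finite samples and asymptotically efficient remains to be found.

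\appendix
\section{Technical lemmas and derivations}
The estimator \eqref{eq:semi} is equivariant under invertible linear maps of each view, and $\rho$ is invariant under congruences. We may therefore change coordinates in each view, transforming $C$ accordingly. In the \emph{canonical coordinates} of $S$ we have $S_X=I_p$, $S_Y=I_q$, $S_{XY}=\diag_{p\times q}(\lambda_i)$ and $u_i(S)=e_i$. Unless stated otherwise, we use those of $\Sigma$.

\subsection{Probabilistic tools}\label{app:tools}

\begin{lemma}[Waist of odd maps, {\citealp[Theorem~4.2]{Akopyan}}]\label{lem:waist}
Let $\xi\sim N(0,I_N)$, let $k\le N$, and let $F:\R^N\to\R^k$ be continuous and odd. For every $y>0$,
\[
\Pr\Bigl\{\min_{x\in F^{-1}(0)}\|\xi-x\|>y\Bigr\}\le\Pr(\chi_k^2>y^2).
\]
\end{lemma}
For $k=1$ this is Gaussian isoperimetry, applied to the sets $\{F\ge0\}$ and $\{F\le0\}$.

For an $N\times K$ standard Gaussian matrix with $N\ge K\ge2$, and $x>0$,
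\begin{equation}\label{eq:DS}
\Pr(s_{\min}<\sqrt N-\sqrt K-x)\le e^{-x^2/2},\qquad
\Pr(s_{\max}>\sqrt N+\sqrt K+x)\le e^{-x^2/2},
\end{equation}
and $\E s_{\max}\le\sqrt N+\sqrt K$ \citep[Theorem~II.13]{Davidson}. The Gaussian Poincar\'e inequality then gives $\E s_{\max}^2\le(\sqrt N+\sqrt K)^2+1$. With $h=N-K+1$, one also has $\Pr(1/s_{\min}>x)\le\{e\sqrt N/(hx)\}^h$ \citep[Proposition~A.3]{Halko}. Integrating this bound gives $\omega_j\le e\sqrt n/(n-j-1)$ for $2\le j\le n-2$. Assumption~\ref{ass} implies $\ell+2\le n/2$. Hence $\sqrt{4\ell+5}\,\omega_{\ell+1}\le2\sqrt2e$, and $\kappa\le20\omega_d\le55\sqrt n/\nu$.

\subsection{Perturbation of canonical quantities}
If $S^{-1}S'$ has eigenvalues $e^{h_i}$, define
\[
\Delta(S,S')=\max_i(h_i)_++\max_i(-h_i)_+ .
\]
This is a metric, and $\Delta\le2\rho$. Let $J=\diag(I_p,-I_q)$. For $i\le m$, the number $e^{2z_i(S)}$ is the $i$-th largest eigenvalue of the pencil $(S,JSJ)$, with eigenvector $(u_i;v_i)$. The min--max principle, applied to this pencil and to its restriction to a hyperplane, gives
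\begin{equation}\label{eq:lip}
|z_i(S)-z_i(S')|,\ \ |\mu_i(S)-\mu_i(S')|\ \le\ \tfrac12\Delta(S,S')\ \le\ \rho(S,S').
\end{equation}
By \eqref{eq:Xi} and the ordering of the $\mu_i$,
\begin{equation}\label{eq:sep}
|z_\ell(S)-\mu_i(S)|\ge\Gamma(S)-\Xi(S)\qquad\text{for all }i.
\end{equation}
When $\Gamma(S)>0$, put $\varphi(S)=e_\ell^\top u_\ell(S)$, which is defined up to sign. If $\varphi(S)=0$, then $u_\ell(S)$ is also an eigenvector of the problem with the $\ell$-th variable removed. Thus
\begin{equation}\label{eq:zero}
\varphi(S)=0\quad\Longrightarrow\quad z_\ell(S)=\mu_i(S)\text{ for some }i.
\end{equation}

We also record the derivative of $u_\ell$ in the canonical coordinates of $S$. Write $\lambda=\lambda_\ell(S)$. Differentiating $Mu_\ell=\lambda^2u_\ell$ in a symmetric direction $E$ shows that the $i$-th coordinate of the derivative, for $i\ne\ell$, is
\begin{equation}\label{eq:deriv}
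L_i(E)=\frac{\lambda(E_{XY,i\ell}-\lambda E_{X,i\ell})+\lambda_i(E_{XY,\ell i}-\lambda E_{Y,i\ell})}{\lambda^2-\lambda_i^2}.
\end{equation}
The term containing $\lambda_i$ is absent for $i>m$. By the normalization, the $\ell$-th coordinate is $-E_{X,\ell\ell}/2$.

\subsection{Concentration of the Wishart law}
The next lemma follows the Pr\'ekopa--Leindler method of \citet{Bobkov}.

\begin{lemma}[Wishart concentration]\label{lem:conc}
If $|f(S)-f(S')|\le\Delta(S,S')$ for all $S,S'\succ0$, then
$\Pr\{f(\hS)>\E f(\hS)+r_\beta\}\le\beta$.
\end{lemma}

\begin{proof}
The density of $\hS$ is $\pi(S)\propto(\det S)^{\nu/2}\exp\{-n\operatorname{tr}(\Sigma^{-1}S)/2\}$, and $f$ is integrable because $\Delta(\Sigma,\hS)$ is. For $0<\epsilon<1/2$, let $\psi(h)=\log(1-\epsilon+\epsilon e^h)-\epsilon h\ge0$. Then
\[
\pi\{(1-\epsilon)S+\epsilon S'\}=\pi(S)^{1-\epsilon}\pi(S')^\epsilon\exp\Bigl\{\frac\nu2\sum_i\psi(h_i)\Bigr\}.
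\]
Fix $x\in(0,1)$, and let $K_\pm$ be the relative entropy of $\mathrm{Bernoulli}(\epsilon\pm\epsilon x)$ with respect to $\mathrm{Bernoulli}(\epsilon)$. Since $\psi$ is the cumulant function of a centered Bernoulli variable, $\psi(h)\ge\pm\epsilon xh-K_\pm$. Apply this to the largest positive and the most negative $h_i$, when they exist, and use $\psi\ge0$ for the others. We obtain
\[
\sum_i\psi(h_i)\ge\epsilon x\{f(S')-f(S)\}-K_+-K_- .
\]
With $\theta=\nu x/2$, the Pr\'ekopa--Leindler inequality now gives
\[
\bigl(\E e^{-\theta\epsilon f/(1-\epsilon)}\bigr)^{1-\epsilon}\bigl(\E e^{\theta f}\bigr)^\epsilon\le e^{\nu(K_++K_-)/2}.
\]
By Jensen's inequality, the first factor is at least $e^{-\theta\epsilon\E f}$. Taking logarithms, dividing by $\epsilon$ and letting $\epsilon\downarrow0$ yields
\[
\log\E e^{\theta(f-\E f)}\le\frac\nu2\{(1+x)\log(1+x)+(1-x)\log(1-x)\}.
\]
Markov's inequality with $x=\tanh(r_\beta/2)$ bounds the required probability by $\cosh(r_\beta/2)^{-\nu}=\beta$.
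\end{proof}

\subsection{Spacings of singular values}

\begin{lemma}[Growth of spacings]\label{lem:spacing}
For $A\in\R^{N\times K}$, let $a_1\ge a_2\ge\cdots$ be its singular values, and let $b_1\ge b_2\ge\cdots$ be those of $A$ with one fixed column deleted. Let $1\le j<\min(N,K)$, and let $f(A)$ be one of
\[
a_j-a_{j+1},\qquad b_j-a_{j+1},\qquad a_j-b_j .
\]
If $G$ is a standard Gaussian matrix, then $\E f(A+\sigma G)^2\le f(A)^2+4\sigma^2$.
\end{lemma}

\begin{proof}
By interlacing, $f\ge0$. Suppose first that the two singular values defining $f$ are simple and positive. We show that
\begin{equation}\label{eq:lap}
\|\nabla f\|_\Frob^2\le2,\qquad f\,\nabla^2f\le2,
\end{equation}
where $\nabla^2$ is the Laplacian in the entries of $A$.

The gradient of a singular value is $uv^\top$, where $u,v$ are its unit singular vectors. The gradients of $a_j$ and $a_{j+1}$ are orthogonal. Now let $(a,u,v)$ and $(b,u',v')$ be singular triples of $A$ and of the reduced matrix, with a zero inserted in $v'$. Then $b\,u^\top u'=u^\top Av'=a\,v^\top v'$. The inner product $(u^\top u')(v^\top v')$ of the two gradients is thus nonnegative. This proves the first inequality.

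Put $N_0=N+K$. Let $x_1\ge\dots\ge x_{N_0}$ be the eigenvalues of $\left(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right)$, and let $y_1\ge\dots\ge y_{N_0-1}$ be those of the corresponding reduced matrix. Both spectra are symmetric about zero, and $x_{h+1}\le y_h\le x_h$. Second-order perturbation gives the standard formula \citep{Bru}
\[
\nabla^2a_i=\frac{|N-K|}{a_i}+\sum_{h\le\min(N,K),\,h\ne i}\Bigl(\frac1{a_i-a_h}+\frac1{a_i+a_h}\Bigr).
\]
Equivalently, at simple nonzero eigenvalues,
\[
\nabla^2x_i=\sum_{h\ne i,\,N_0+1-i}\frac1{x_i-x_h},\qquad
\nabla^2y_i=\sum_{h\ne i,\,N_0-i}\frac1{y_i-y_h}.
\]
We may assume $f>0$. For $f=x_j-x_{j+1}$, the mutual terms contribute $2/f$ and the two terms $1/(x_j+x_{j+1})$ cancel. Every remaining difference $1/(x_j-x_h)-1/(x_{j+1}-x_h)$ is negative.

The other two choices have the form $f=y_i-x_{i+1}$, with $i=j$ and $i=N_0-j$ respectively. The sums for $y_i$ and $x_{i+1}$ both omit the index $N_0-i$. For any other $h\le N_0-1$ outside $\{i,i+1\}$, the numbers $y_i-y_h$ and $x_{i+1}-x_h$ have the same sign, and the first is at least the second. Such an index contributes at most zero. The terms left over, when present, are
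\[
\frac1{y_i-y_{i+1}}\le\frac1f,\qquad \frac1{x_i-x_{i+1}}\le\frac1f,\qquad -\frac1{x_{i+1}-x_{N_0}}\le0 .
\]
This proves \eqref{eq:lap}, and hence $\frac12\nabla^2(f^2)\le4$.

Run a matrix Brownian motion from $A$. The excluded matrices form a semialgebraic set of codimension at least two, apart from the hypersurface $a_{j+1}=0$ when $N=K=j+1$. Brownian motion avoids semialgebraic sets of codimension at least two at positive times. Near the exceptional hypersurface, $a_{j+1}$ is the absolute value of a smooth function. Tanaka's formula then adds a nondecreasing local time to $a_{j+1}$, which can only decrease $f^2$. Thus It\^o's formula bounds the increment of $f^2$ on $[\epsilon,\sigma^2]$ by $4\sigma^2$ plus a stochastic integral. That integral has mean zero because $f$ is Lipschitz. Take expectations and let $\epsilon\downarrow0$.
\end{proof}

We will apply the lemma to matrices with independent columns $N(0,\sigma_i^2I)$ of unequal variance. Realize column $i$ as the value at time zero of a Brownian motion that stays at the origin until time $-\sigma_i^2$. Between consecutive starting times, the columns that have started perform a standard matrix Brownian motion. The remaining zero columns do not affect the singular values. Lemma~\ref{lem:spacing} can therefore be applied on each interval in turn, provided that at least $j+1$ columns, including the deleted one, have started. We call this the \emph{staggered construction}.

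\section{Inference for canonical directions}

\subsection{Proof of Theorem~\ref{thm:match}}
\begin{proof}
By \eqref{eq:lip}, each of the two terms in \eqref{eq:Xi} satisfies the hypothesis of Lemma~\ref{lem:conc}. It suffices to show that each has mean at most $\kappa$ at $S=\hS$.

\emph{Step 1: regression form.}
Put $\theta_i=\sinh z_i(\Sigma)$ and $\Theta=\diag_{q\times p}(\theta_i)$. After rescaling the coordinates of $X$, the paired data matrices satisfy $\mathbf X=\mathbf Y\Theta+\mathbf N$, where $[\mathbf Y,\mathbf N]$ is an $n\times d$ standard Gaussian matrix. Let $Q$ be the Gram--Schmidt basis of the columns of $\mathbf Y$, and let $Q_\perp$ complete it. Define
\[
A=Q^\top\mathbf X=Q^\top\mathbf Y\Theta+G,\qquad B=Q_\perp^\top\mathbf X .
\]
The matrices $\mathbf Y,G,B$ are independent and standard Gaussian. The numbers $\sinh^2z_i(\hS)$ are the eigenvalues of the pencil $(A^\top A,B^\top B)$. Deleting column $\ell$ from $A$ and $B$ gives $\sinh^2\mu_i(\hS)$.

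Let $a\in\R^p$ and $b\in\R^{p-1}$ list the singular values of $A$ before and after this deletion, padded with zeros. For the first term of \eqref{eq:Xi}, set $j=\ell$ and $f=b_j-a_{j+1}$. For the second, set $j=\ell-1$ and $f=a_j-b_j$. In both cases write $\theta=\theta_{j+1}$.

Apply the staggered construction to $\mathbf Y\Theta$. At time $-\theta^2$, only the first $j$ columns can be nonzero. In the first case this gives $b_j=a_{j+1}=0$. In the second the deleted column is zero, so $a_j=b_j$. Thus $f=0$ at that time, and $\E f(\mathbf Y\Theta)^2\le4\theta^2$. The matrix $Q^\top\mathbf Y\Theta$ has the same Gram matrix as $\mathbf Y\Theta$. One more application of Lemma~\ref{lem:spacing}, conditional on $\mathbf Y$, gives
\begin{equation}\label{eq:fA}
\E f(A)^2\le4(1+\theta^2).
\end{equation}

\emph{Step 2: comparison with a tie.}
For $x\in[0,\infty)^K$ with $K\le p$, let $\zeta_i^2(x)$ be the $i$-th largest eigenvalue of the pencil $(\diag(x)^2,B_K^\top B_K)$, where $B_K$ consists of the first $K$ columns of $B$. Put $\Psi_i(x)=\E\arsinh\zeta_i(x)$. This function is symmetric and nondecreasing in the coordinates of $x$. If $x^-$ is $x$ with one coordinate removed, interlacing gives
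\begin{equation}\label{eq:Psi}
\Psi_{i+1}(x)\le\Psi_i(x^-)\le\Psi_i(x).
\end{equation}
By orthogonal invariance, $\E\{z_i(\hS)\mid A\}=\Psi_i(a)$ and $\E\{\mu_i(\hS)\mid A\}=\Psi_i(b)$.

Let $y=a_{j+1}$ in the first case and $y=b_j$ in the second, so that $y\ge a_{j+1}>0$ almost surely. Let $x$ be $a$ with its entries $j$ and $j+1$ both replaced by $y$, and put $\chi=1+f(A)/y$. Interlacing gives the coordinatewise inequalities
\[
\begin{array}{lll}
b\le\chi\,(x_1,\dots,x_{p-1}),&\quad a\ge x&\quad\text{in the first case},\\
a\le\chi\,x,&\quad b\ge(x_2,\dots,x_p)&\quad\text{in the second case}.
\end{array}
\]
By \eqref{eq:Psi}, the conditional mean of the relevant term in \eqref{eq:Xi} is in both cases at most
\begin{equation}\label{eq:split}
\{\Psi_j(\chi x)-\Psi_j(x)\}+\{\Psi_j(x)-\Psi_{j+1}(x)\}.
\end{equation}

\emph{Step 3: the tie.}
Let $s_B=s_{\min}(B)$. Then $s_B\ge s_{\min}([\mathbf Y,\mathbf N])$, so $\E s_B^{-2}\le\omega_d^2$. Also $\zeta_j(x)\le y/s_B$.

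Suppose that all entries of $x$ are positive. Then $1/\zeta_{j+1}$ and $1/\zeta_j$ are the singular values of $B\diag(x)^{-1}$ numbered $p-j$ and $p-j+1$. In the staggered construction of this matrix, at most $p-j-1$ columns are nonzero at time $-1/y^2$, so both singular values vanish then. Therefore $\E(1/\zeta_{j+1}-1/\zeta_j)^2\le4/y^2$. Moreover,
\[
\arsinh\zeta_j-\arsinh\zeta_{j+1}\le\log\frac{\zeta_j}{\zeta_{j+1}}
\le\frac y{s_B}\Bigl(\frac1{\zeta_{j+1}}-\frac1{\zeta_j}\Bigr).
\]
The Cauchy--Schwarz inequality bounds the second bracket in \eqref{eq:split} by $2\omega_d$. By continuity, the bound also holds when $x$ has zero entries.

\emph{Step 4: the rescaling.}
Concavity of $\arsinh$ and the bound $\zeta_j\le y/s_B$ give
\[
\arsinh(\chi\zeta_j)-\arsinh\zeta_j\le\frac{(\chi-1)\zeta_j}{(1+\zeta_j^2)^{1/2}}
\le\frac{f(A)}{(a_{j+1}^2+s_B^2)^{1/2}}.
\]
Let $s_Y$ be the smallest singular value of the first $j+1$ columns of $\mathbf Y$. Let $G_0$ be the leading $(j+1)\times(j+1)$ block of $G$. The corresponding block of $A$ shows that $a_{j+1}\ge\theta s_Y-\|G_0\|$. Consequently
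\[
\frac{(1+\theta^2)^{1/2}}{(a_{j+1}^2+s_B^2)^{1/2}}
\le\frac{(1+a_{j+1}^2/s_Y^2)^{1/2}+\|G_0\|/s_Y}{(a_{j+1}^2+s_B^2)^{1/2}}
\le\frac1{\min(s_B,s_Y)}+\frac{\|G_0\|}{s_Ys_B}.
\]
Here $\min(s_B,s_Y)\ge s_{\min}([\mathbf Y,\mathbf N])$, the variables $G_0,s_Y,s_B$ are independent, and $\E\|G_0\|^2\le4\ell+5$. The right side therefore has $L^2$ norm at most $\omega_d(1+\sqrt{4\ell+5}\,\omega_{\ell+1})$. By \eqref{eq:fA} and the Cauchy--Schwarz inequality, the first bracket in \eqref{eq:split} has mean at most twice this number. Adding $2\omega_d$ gives $\kappa$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:size}}
\begin{proof}
\emph{Step 1: a conditional Gaussian model.}
Under $H_C$, row $\ell$ of $C$ is zero. Let $Z_1\in\R^{n\times2}$ hold the $\ell$-th variates of the two views, and let $Z_2\in\R^{n\times(d-2)}$ hold all other variates. These matrices are independent. Let $\Sigma_1$ be the covariance of a row of $Z_1$, and write $Z_2=Q_2R_2$ with $Q_2^\top Q_2=I_{d-2}$. Put
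\[
G=Q_2^\top Z_1\Sigma_1^{-1/2},\qquad
V=\Sigma_1^{-1/2}Z_1^\top(I-Q_2Q_2^\top)Z_1\Sigma_1^{-1/2}.
\]
Then $G$ is standard Gaussian, $V\sim\mathrm{Wishart}_2(n-d+2,I_2)$, and $G,V,R_2$ are independent. With the coordinates ordered as $(Z_2,Z_1)$,
\[
n\hS=L^\top L,\qquad
L=\begin{pmatrix}R_2&G\Sigma_1^{1/2}\\0&V^{1/2}\Sigma_1^{1/2}\end{pmatrix}.
\]
Decompose each unpaired sample in the same way, separating its $\ell$-th variate from the others. This gives standard Gaussian vectors of lengths $p-1$ and $q-1$, and residual sums of squares $V_X$ and $V_Y$. The variables $V,V_X,V_Y$ have the joint law used to define $\Omega$.

Collect $G$ and the two Gaussian vectors into a vector $\xi$, and condition on all other factors in these decompositions. Conditionally, $\xi$ is standard Gaussian, $\Omega$ is fixed, and $\widehat\bS=\bS(\xi)$ for a smooth map $\bS(\cdot)$ into positive-definite triples.

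The distance $\rho$ is induced by the Riemannian metric $\frac12\operatorname{tr}\{(S^{-1}\dot S)^2\}$. If $G$ moves with velocity $\dot G$, then
\[
\dot LL^{-1}=\begin{pmatrix}0&\dot GV^{-1/2}\\0&0\end{pmatrix}.
\]
The squared speed of $L^\top L$ is therefore
\[
\tfrac12\|\dot LL^{-1}+(\dot LL^{-1})^\top\|_\Frob^2=\|\dot GV^{-1/2}\|_\Frob^2\le\|\dot G\|_\Frob^2/\lambda_{\min}(V).
\]
The same calculation applies to the unpaired samples. Integrating along segments gives
\begin{equation}\label{eq:fiber}
\dist\{\bS(\xi),\bS(\xi')\}\le\|\xi-\xi'\|/\sqrt\Omega .
\end{equation}

\emph{Step 2: an odd map.}
For $\bS=\bS(\xi)$ with $\Gamma(S)>0$, define
\[
F_0(\xi)=\varphi(S)\,C^\top u^\Semi(\bS),\qquad F(\xi)=\Gamma(S)\,\frac{F_0(\xi)}{1+\|F_0(\xi)\|}.
\]
Set $F(\xi)=0$ if $\Gamma(S)=0$. By \eqref{eq:semi}, $F_0$ does not depend on the sign of $u_\ell(S)$, and it is continuous where $\Gamma(S)>0$. Since $\|F\|\le\Gamma(S)$, the map $F$ is continuous everywhere.

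Replacing $\xi$ by $-\xi$ has the same effect on the triple as reversing the sign of the $\ell$-th variate in each view. By equivariance, we may take the new $u_\ell$ and $u^\Semi$ to be the old ones with coordinate $\ell$ negated. Then $\varphi$ changes sign. The vector $C^\top u^\Semi$ does not, because row $\ell$ of $C$ is zero. Hence $F$ is odd.

\emph{Step 3: distance to its zeros.}
Suppose that
\begin{equation}\label{eq:event}
T_C>t,\qquad\Gamma(\hS)>\kappa+r_\beta+2t/\sqrt n,\qquad\Xi(\hS)\le\kappa+r_\beta .
\end{equation}
Let $\|\xi'-\xi\|\le t\sqrt\Omega$ and $\bS'=\bS(\xi')$. By \eqref{eq:fiber}, $\dist(\widehat\bS,\bS')\le t<T_C$. So $\Gamma(S')>0$ and $C^\top u^\Semi(\bS')\ne0$. Also $\rho(\hS,S')\le t/\sqrt n$, so \eqref{eq:lip} and \eqref{eq:sep} give, for every $i$,
\[
|z_\ell(S')-\mu_i(S')|\ge\Gamma(\hS)-\Xi(\hS)-2t/\sqrt n>0 .
\]
By \eqref{eq:zero}, $\varphi(S')\ne0$. Thus $F(\xi')\ne0$.

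On the event \eqref{eq:event}, the vector $\xi$ is therefore farther than $t\sqrt\Omega$ from $F^{-1}(0)$. Apply Lemma~\ref{lem:waist} conditionally and average. This bounds the probability of \eqref{eq:event} by $\Pr(\chi_k^2>t^2\Omega)$. By Theorem~\ref{thm:match}, the last condition in \eqref{eq:event} fails with probability at most $2\beta$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:closed}}
In this subsection, canonical quantities without arguments are evaluated at $S=\hS$. The set in \eqref{eq:T} is closed and closed balls are compact, so the infimum is attained.

\begin{proof}[Proof of part (a)]
Let $S'$ attain the infimum. Put $r=\rho(S,S')=T_C/\sqrt n$ and $g=\tanh\Gamma(S)$. We must show that $1/r\le(n/W_C)^{1/2}+6/g$. If $\Gamma(S')=0$, then $r\ge\Gamma(S)/2$ by \eqref{eq:lip}, which suffices. Otherwise, fix $c\in\operatorname{col}(C)$ with $c^\top u_\ell\ne0$; if there is none, $W_C=0$ and the claim is trivial. We have $c^\top u_\ell(S')=0$.

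Use the basis $w_{\pm i}=(\frac12\cosh z_i)^{1/2}(u_i;\pm v_i)$, $i\le m$, of $\R^d$. Complete it by the remaining vectors $(u_i;0)$ or $(0;v_i)$, for which $z_i=0$, and put $z_{-i}=-z_i$. In this basis $S=\diag(e^{z_i})$ and $JSJ=S^{-1}$. The matrix $J$ is a signed permutation exchanging $w_i$ and $w_{-i}$.

Write $S'=S^{1/2}e^HS^{1/2}$, so that $\|H\|_\Frob=\sqrt2r$, and put $\widetilde H=JHJ$. Let $h=z_\ell(S')-z_\ell$, so that $|h|\le r$. Let $w$ be the coordinate vector of $(u_\ell(S');v_\ell(S'))$. With $A=e^{-z_\ell/2}S^{1/2}$, its eigenvalue equation is
\[
Ae^{H-hI}Aw=A^{-1}e^{\widetilde H+hI}A^{-1}w .
\]
Set $B=(A^2+A^{-2})^{1/2}$, $A_\pm=A^{\pm1}B^{-1}$ and $y=Bw$. Then $A_+^2+A_-^2=I$, and the equation becomes
\begin{equation}\label{eq:K}
\tanh(z_\ell-z_i)\,y_i=(Ky)_i,\qquad
K=A_+(e^{H-hI}-I)A_+-A_-(e^{\widetilde H+hI}-I)A_- .
\end{equation}
With $b=1+\sqrt2$, the quadratic form of $K$ shows that $\|K\|\le e^{br}-1$.

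Next we bound column $\ell$ of $K$, using $(A_\pm)_{\ell\ell}=1/\sqrt2$. For $i\ne\pm\ell$, the Cauchy--Schwarz inequality gives $K_{i\ell}^2\le\frac12e^{2r}\{(e^H)_{i\ell}^2+(e^{\widetilde H})_{i\ell}^2\}$. For $i=-\ell$ the two entries coincide and enter with opposite signs, so $K_{-\ell,\ell}^2\le\frac12e^{2r}(e^H)_{-\ell,\ell}^2$. Up to order and signs, the entries $(e^{\widetilde H})_{i\ell}$ with $i\ne\pm\ell$ are the entries $(e^H)_{i,-\ell}$. Each unordered off-diagonal position of $e^H$ thus occurs at most once, and
\[
\sum_{i\ne\ell}K_{i\ell}^2\le\tfrac14e^{2r}\|e^H-I\|_\Frob^2\le\tfrac12r^2e^{2br}.
\]
Let $\mathcal N^2=\sum_{i\ne\ell}\tanh^2(z_\ell-z_i)y_i^2$. Since $\sum_{i\ne\ell}y_i^2\le\mathcal N^2/g^2$, equation \eqref{eq:K} gives
\begin{equation}\label{eq:N}
\mathcal N\le re^{br}|y_\ell|/\sqrt2+(e^{br}-1)\mathcal N/g .
\end{equation}

Let $c_i=(c;0)^\top w_i$. The constraint $\sum_ic_iy_i/B_{ii}=0$ and the Cauchy--Schwarz inequality imply $|y_\ell|/\sqrt2\le\varsigma\mathcal N$, where
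\[
\varsigma^2=\frac1{c_\ell^2}\sum_{i\ne\ell}\frac{c_i^2\cosh(z_\ell-z_i)}{2\sinh^2(z_\ell-z_i)}
=\frac{\widehat\sigma_c^2}{(c^\top u_\ell)^2}+\frac{\cosh2z_\ell}{2\sinh^22z_\ell}.
\]
For the second equality, combine the indices $\pm i$ and use the paired-data identity
\[
\frac{1-\lambda_\ell^2}2\Bigl\{\frac{1-\lambda_\ell\lambda_i}{(\lambda_\ell-\lambda_i)^2}+\frac{1+\lambda_\ell\lambda_i}{(\lambda_\ell+\lambda_i)^2}\Bigr\}=\tau^2(\lambda_\ell^2,\lambda_i^2).
\]
The last term of $\varsigma^2$ comes from $i=-\ell$ and is at most $1/(2g^2)$.

Since $y\ne0$, we have $\mathcal N>0$. Divide \eqref{eq:N} by $e^{br}\mathcal N$ and use $e^{-br}\ge1-br$. This gives $1-br\le r\varsigma+br/g$, and hence
\[
\frac1r\le\frac{\widehat\sigma_c}{|c^\top u_\ell|}+\frac{2b+2^{-1/2}}g\le\frac{\widehat\sigma_c}{|c^\top u_\ell|}+\frac6g .
\]
Minimizing over $c$ proves the claim.
\end{proof}

\begin{proof}[Proof of part (b)]
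Use the canonical coordinates of $S$, and write $g=\widehat g\le1/2$ and $a=\lambda_1^2$. Let $\bS'$ be within distance $t$ of $\widehat\bS$, and write $\bS'-\widehat\bS=(E,E^U_X,E^U_Y)$. We show that $\Gamma(S')>0$ and $c^\top u^\Semi(\bS')\ne0$.

The inequality $\|e^H-I\|_\Frob\le\|H\|_\Frob e^{\|H\|}$ gives
\begin{equation}\label{eq:frozen}
\frac12\|S^{-1/2}ES^{-1/2}\|_\Frob^2+\frac{N_X}{2n}\|E^U_X\|_\Frob^2+\frac{N_Y}{2n}\|E^U_Y\|_\Frob^2\le\bar r^2 .
\end{equation}
Let $Z$ stand for either view. Since $\|S\|\le2$ and $\gamma_Z(n/N_Z)^{1/2}\le1/2$, we obtain $\|E\|\le3\bar r$ and $\|D_Z'-D_Z\|\le3\bar r$. Also $\|D_Z\|\le\widehat e$.

\emph{Holomorphic extension.}
For the moment let $E$ be any complex symmetric matrix with $\|E\|\le\varrho=g/40$, and let primes denote evaluation at $S+E$. Then
\[
\|M'-M\|\le(1+\varrho)^2/(1-\varrho)^2-1\le g/8 .
\]
The matrix $M$ is diagonal. Hence $M'$ has exactly one eigenvalue $a'$ inside the circle $|\zeta-a|=g/2$, and $|a'-a|\le g/8$. On this circle $\|(\zeta-M')^{-1}\|\le8/(3g)$. The contour formulas
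\[
P'=\frac1{2\pi i}\oint(\zeta-M')^{-1}\,d\zeta,\qquad
R'=\frac1{2\pi i}\oint\frac{(\zeta-M')^{-1}}{\zeta-a'}\,d\zeta
\]
give $\|P'-P\|\le1/3$ and $\|R'\|\le32/(9g)$. For real $E$, the number $a'$ is the simple leading eigenvalue of $M'$, with eigenvector $P'e_1\ne0$. In particular $\Gamma(S')>0$.

Both $|a'|$ and $\|M'\|$ are at most $a+g/8<1$, so
\[
\|(1-a')(I-\eta a'M')^{-1}\|\le\frac{1-a+g/8}{1-a-g/8}\le\frac97 .
\]
The coefficients of $P'$ in \eqref{eq:semi} have modulus at most one, because $|1-\eta a'^2|\ge1-\gamma_X$. It follows that $\|G_Z'\|\le\frac43+\frac{64}{7g}\le10/g$.

Replace $u_1(S')$ by $P'e_1$ in \eqref{eq:semi}. For real $E$ this multiplies the estimator by a nonzero scalar. The result has the form
\[
\widetilde u(\bS')=P'e_1+\Phi_X(S')[D_X']+\Phi_Y(S')[D_Y'].
\]
Each $\Phi_Z(S')$ is a linear map, holomorphic in $S'$, with norm at most $\frac{10}g\cdot\frac43(1+\varrho)^2(1-\varrho)^{-3}\le15/g$.

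\emph{Remainder.}
Return to the given $\bS'$, for which $x=\|E\|/\varrho\le120\bar r/g\le1/2$. By Cauchy's estimates, the remainder in the linear approximation of $P'e_1$ is at most $\frac83x^2$, and $\|\Phi_Z(S')-\Phi_Z(S)\|\le30x/g$. Therefore
\begin{equation}\label{eq:rem}
\|\widetilde u(\bS')-\widehat u^\Semi-\mathcal L\|
\le\frac83x^2+\frac{60x}g(\widehat e+3\bar r)\le6\cdot10^4\,\frac{\bar r(\bar r+\widehat e)}{g^2},
\end{equation}
where, with $L_i$ from \eqref{eq:deriv},
\[
\mathcal L=\sum_{i\ge2}L_i(E)e_i+\sum_Z\gamma_Z\Phi_Z(S)[E_Z^U-E_Z].
\]

\emph{Linear term.}
The coefficients of $P$ in \eqref{eq:semi} have modulus at most $1/2$ at $S$, so $|\mathcal L_1|\le3\bar r$. For the other coordinates, let $(E,E_X^U,E_Y^U)$ temporarily be independent centered sample covariances from $N(0,S)$, $N(0,I_p)$ and $N(0,I_q)$, with sample sizes $n,N_X,N_Y$. The variables $\mathcal L_i$, $i\ge2$, are then uncorrelated with variances $\tau^2(a,\lambda_i^2)/n$ \citep[Appendix~B.1]{TranLi}.

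For symmetric $K$, the variance of $\operatorname{tr}(KE)$ is $2\|S^{1/2}KS^{1/2}\|_\Frob^2/n$, and similarly for the unpaired matrices. So $n$ times the variance of any linear functional equals its squared dual norm for the quadratic form in \eqref{eq:frozen}. For our deterministic increment, this gives $|\sum_{i\ge2}c_i\mathcal L_i|\le\bar r\widehat\sigma_c$. Together with \eqref{eq:rem} and \eqref{eq:cert}, it follows that $c^\top\widetilde u(\bS')\ne0$.
\end{proof}

\section{Power and confidence intervals}

\subsection{The sample direction when a gap is observed}
For $\delta_0,s\in(0,1)$, let
\[
\mathcal G=\{S\succ0:\ \delta(S)\ge\delta_0,\ \ \Xi(S)\le\delta_0/2,\ \ S_X\succeq s^2I\}.
\]
By \eqref{eq:sep} and \eqref{eq:zero}, $\varphi$ does not vanish on $\mathcal G$. We orient $u_\ell(S)$ there so that $\varphi(S)>0$.

\begin{lemma}[Attenuation]\label{lem:att}
For $S\in\mathcal G$, we have $\varphi(S)(S_{X,\ell\ell})^{1/2}\ge\delta_0^2/3$. Moreover, there is a nonrandom number $\varphi^*$ such that, for every $\beta\in(0,1)$ and every fixed $w\perp e_\ell$, with $\varepsilon=4r_\beta/(s\delta_0)$,
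\[
\Pr\{\hS\in\mathcal G,\ |\varphi(\hS)-\varphi^*|>\varepsilon\}\le2\beta,\qquad
\Pr\{\hS\in\mathcal G,\ |w^\top\widehat u_\ell|>\varepsilon\|w\|\}\le2\beta .
\]
\end{lemma}

\begin{proof}
Let $\|\cdot\|_S$ be the norm defined by $S_X$. In this inner product, $M$ is self-adjoint with spectrum in $[0,1]$. Its compression to the hyperplane $\{x:e_\ell^\top x=0\}$ has eigenvalues $\tanh^2\mu_i$. On $\mathcal G$ we have $|\tanh\mu_i-\lambda_\ell|\ge\delta_0/2$ and $\lambda_\ell\ge\delta_0$. These eigenvalues therefore differ from $\lambda_\ell^2$ by at least $\delta_0^2/2$.

Write $u_\ell=\varphi e_\ell+u_\perp$, where $u_\perp$ lies in the hyperplane. From $(M-\lambda_\ell^2)u_\perp=-\varphi(M-\lambda_\ell^2)e_\ell$ we get
\[
\varphi\|e_\ell\|_S\ge\tfrac12\delta_0^2\|u_\perp\|_S\ge\tfrac12\delta_0^2(1-\varphi\|e_\ell\|_S),
\]
which proves the first assertion.

We next claim that, for $S,S'\in\mathcal G$ and $\Delta=\Delta(S,S')$,
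\begin{equation}\label{eq:ulip}
\|u_\ell(S)-u_\ell(S')\|\le4\Delta/(s\delta_0).
\end{equation}
If $\Delta\ge\delta_0/2$, this follows from $\|u_\ell\|\le1/s$. Otherwise join $S$ to $S'$ by the path $S^{1/2}e^{xH}S^{1/2}$, $0\le x\le1$. Every point of the path is at $\Delta$-distance less than $\delta_0/4$ from an endpoint. By \eqref{eq:lip}, along the path we have $\delta>3\delta_0/4>\Xi$, and the $X$-block is at least $e^{-1/4}s^2I$. Thus $\varphi$ does not vanish, and the oriented direction moves smoothly.

In the canonical coordinates of a point $S_x$ of the path, the velocity is $E=S_x^{1/2}H_xS_x^{1/2}$ with $\|H_x\|\le\Delta$. The vector $(E_{XY,i\ell}-\lambda E_{X,i\ell})_i$ is the $X$-block of $E(-\lambda e_\ell;e_\ell)$, so its norm is at most $\Delta(1-\lambda^2)^{1/2}$. The same bound holds for $(E_{XY,\ell i}-\lambda E_{Y,i\ell})_i$. By \eqref{eq:deriv}, the speed of $u_\ell$ in these coordinates is at most $\{8/(3\delta_0)+1/2\}\Delta$. Returning to population coordinates costs a factor $e^{1/8}/s$, and \eqref{eq:ulip} follows.

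A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant. Extend $\varphi$ and $w^\top u_\ell$ from $\mathcal G$ in this way. Let $\varphi^*$ be the mean of the first extension at $\hS$.

Let $O$ reverse the sign of the $\ell$-th variate in both views. The map $S\mapsto OSO$ preserves $\mathcal G$, $\Delta$ and the law of $\hS$. It changes the sign of $w^\top u_\ell(S)$ on $\mathcal G$, by our orientation. We may thus replace the second extension $f$ by $\{f(S)-f(OSO)\}/2$, which has mean zero. Apply Lemma~\ref{lem:conc} to both extensions and their negatives, after dividing by their Lipschitz constants.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:power}}
\begin{proof}
In both parts, $t$ is bounded and $\kappa+r_\beta+2t/\sqrt n\to0$.

(a) By \eqref{eq:DS}, $\Delta(\Sigma,\hS)$ and $\widehat e$ tend to zero in probability. By \eqref{eq:lip}, $\widehat g$ and $\Gamma(\hS)$ are bounded away from zero with probability tending to one, so the gap check is passed. Also $\Omega\to1$ in probability. Hence $t^2\to\chi^2_{k,1-\alpha}$, and $n\bar r^2$ has the same limit in probability.

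The function $\tau^2$ is nonincreasing in $\gamma_X$ and $\gamma_Y$. At $\gamma_X=\gamma_Y=1$ it equals its paired value times $(1-x)/(1-ax)$ \citep[proof of Lemma~B.1]{TranLi}. For $x<a$ this factor is at least $1/2$, and the paired value is at least $1-a$. Work in the canonical coordinates of $\hS$ and write $c=(c_1,c_\perp)$. We obtain $\widehat\sigma_c^2\ge\widehat g\|c_\perp\|^2/2$.

Since $\|\widehat u^\Semi-e_1\|\le30\widehat e/\widehat g=o_p(1)$, with probability tending to one we have $|c_1|\le2|c^\top\widehat u^\Semi|+o_p(1)\widehat\sigma_c$, uniformly in $c$. The right side of \eqref{eq:cert} is therefore at most
\[
\{1+o_p(1)\}\bar r\widehat\sigma_c+o_p(1)|c^\top\widehat u^\Semi|,
\]
again uniformly in $c$. Outside an event of vanishing probability, $W_C>\chi^2_{k,1-\alpha}+\epsilon$ implies \eqref{eq:cert} at the maximizing $c$, and $\bar r\le\widehat g/240$.

(b) Fix $s$ with $0<s<1-\limsup\sqrt{p/n}$. By Theorem~\ref{thm:match} and \eqref{eq:DS}, $\Pr\{\delta(\hS)\ge\delta_0,\hS\notin\mathcal G\}\to0$. In population coordinates, write $c=c_\ell e_\ell+w$ with $w\perp e_\ell$. Then $c_\ell=c^\top u_\ell^*$ and $\sqrt n|c_\ell|/\|c\|\to\infty$.

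Since $\hS_{X,\ell\ell}\to1$ in probability, Lemma~\ref{lem:att} gives, on $\mathcal G$,
\[
|c^\top\widehat u_\ell|\ge\{\delta_0^2/3-o_p(1)\}|c_\ell|-O_p(\|c\|/\sqrt n).
\]
Also $\tau^2(\lambda_\ell^2,\lambda_i^2)\le(\lambda_\ell-\lambda_i)^{-2}$, so $\widehat\sigma_c\le\|c\|/(s\delta_0)$ on $\mathcal G$. Hence $W_C\to\infty$ in probability on that event. As $\Gamma(\hS)\ge\delta_0$ there, the lower bound for $T_C$ in Proposition~\ref{prop:closed}(a) also diverges.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:limits}}
\begin{proof}
(a) Obtain $\Sigma_0$ from $\Sigma$ by moving $z_\ell$ to its nearest neighbor, keeping the marginals and directions fixed. The $\ell$-th eigenspace then has dimension at least two, so $\Sigma_0$ satisfies $H_C$. The laws of the unpaired samples are unchanged.

The matrix $\Sigma^{-1}\Sigma_0$ has at most two eigenvalues $e^{h_1},e^{h_2}$ different from one, and $|h_1|+|h_2|=2\Gamma(\Sigma)$. The Hellinger affinity for one pair is $\prod_i\cosh(h_i/2)^{-1/2}\ge\exp\{-\Gamma(\Sigma)^2/4\}$. The total variation distance between the two laws of the data is thus at most $[1-\exp\{-n\Gamma(\Sigma)^2/2\}]^{1/2}\le\sqrt{n/2}\,\Gamma(\Sigma)$.

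(b) Take $\Sigma_X=\Sigma_Y=I_2$ and $\Sigma_{XY}=\lambda I_2$ with $0<\lambda<1$. This matrix is a limit of those in the supremum. For each $n$ the law of the data is continuous in total variation, so it suffices to compute the rejection probability here.

By the delta method, $\sqrt n\{M(\hS)-\lambda^2I\}/\{2\lambda(1-\lambda^2)\}$ converges to a symmetric Gaussian matrix. Its three distinct entries are independent, with variance $1$ on the diagonal and $1/2$ off it. Its squared eigenvalue gap has law $2\chi_2^2$, and its eigenvectors have an independent uniform angle. Substitution in \eqref{eq:wald} gives $W_C\rightsquigarrow4\chi_2^2\,\mathcal C^2$, where $\mathcal C$ is an independent standard Cauchy variable. Since $1/\mathcal C$ is also standard Cauchy,
\[
\Pr(W_C>w)\to\E e^{-w\mathcal C^2/8}=2e^{w/8}\Pr\{N(0,1)>\sqrt w/2\}.
\]
At $w=\chi^2_{1,0.95}$ this equals $0.528\ldots$.
\end{proof}

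\subsection{Proof of Theorem~\ref{thm:ci}}
\begin{proof}
For coverage, we may assume that $s>0$ and $\delta_0\ge2(\kappa+r_\beta)$, and restrict attention to $\mathcal E$. By Theorem~\ref{thm:match} and \eqref{eq:DS}, the probability that $\mathcal E$ occurs but one of $S^{(1)},S^{(2)}$ lies outside $\mathcal G$ is at most $6\beta$.

When both lie in $\mathcal G$, orient the two estimates as in Lemma~\ref{lem:att}. This does not change $\mathcal I$. Write $u^{(i)}=\varphi_ie_\ell+u_\perp^{(i)}$ and $c=c_\ell e_\ell+w$, and note that $\|u^{(i)}\|\le1/s$. Apply the lemma four times, the last time conditionally on $S^{(2)}$. Outside a further event of probability at most $8\beta$,
\[
|\varphi_1-\varphi^*|\le\varepsilon,\qquad|\varphi_2-\varphi^*|\le\varepsilon,\qquad
|w^\top u^{(1)}|\le\varepsilon\|c\|,\qquad|u_\perp^{(2)\top}u^{(1)}|\le\varepsilon/s .
\]

Put $y=\{\sqrt2+\sqrt{2\log(1/\beta)}\}/\sqrt{n_0}$. Since $\log\cosh x\le x^2/2$ and $\log(1/\beta)\ge1$, we have $y\le r_\beta\le1/2$. Apply \eqref{eq:DS} to the third subsample, restricted to a plane containing $u^{(1)}$ and $u^{(2)}$. Except with probability $2\beta$,
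\[
|u^{(1)\top}(S_X^{(3)}-I)u^{(2)}|\le(2y+y^2)/s^2\le\varepsilon/s .
\]
Moreover $n_0\|c\|^2/\widehat c^{\,2}\sim\chi^2_{n_0-p+1}$, so $\|c\|\le(1+y)\widehat c\le2\widehat c$ except with probability $\beta$.

The exceptional probabilities add up to $17\beta=\alpha$. Outside these events, $|\varphi_1\varphi_2-\varphi_1^2|\le2\varepsilon/s$, and hence
\begin{equation}\label{eq:final}
|\widehat A-\varphi_1^2|\le4\varepsilon/s,\qquad
\bigl||c^\top u^{(1)}|-|c_\ell|\varphi_1\bigr|\le2\varepsilon\widehat c .
\end{equation}
These two inequalities imply $|c^\top u_\ell^*|=|c_\ell|\in\mathcal I$.

Now let $\limsup d/n<1/3$. Then $s$ is bounded away from zero, $\varepsilon=O(n^{-1/2})$, and $\delta_0\ge2(\kappa+r_\beta)$ for large $n$. Repeating the argument for \eqref{eq:final} with $1/n$ in place of $\beta$ shows that $\widehat A=\varphi_1^2+o_p(1)$ on $\mathcal E$. By Lemma~\ref{lem:att}, $\varphi_1\ge\delta_0^2/3-o_p(1)$ there. Finally, $\widehat c$ and $|c^\top u^{(1)}|$ are $O_p(\|c\|)$. The length of \eqref{eq:ci} is therefore $O_p(\|c\|/\sqrt n)$, and $\|c\|^2$ equals $c^\top\Sigma_X^{-1}c$ in the original coordinates.
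\end{proof}

\end{document}
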